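\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nf}[1]{\|#1\|_F}

\title{The Manifold Proximal Linear Method for Sparse Spectral Clustering Has Iteration Complexity $\Theta(\epsilon^{-1})$ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse spectral clustering (SSC) leads to a nonsmooth, nonconvex problem on the Stiefel manifold. Wang et al.\ showed that their manifold proximal linear method (ManPL) reaches an $\epsilon$-stationary point within $O(\epsilon^{-2})$ iterations, and later variants have the same worst-case guarantee. We prove that the unmodified method needs only $O(\epsilon^{-1})$ iterations and that this order is sharp. The bound is uniform over all graphs and starting points and requires no nondegeneracy. For $n$ samples and $C$ clusters, its dimensional factor is $n^{O(nC)}$. An exponential factor is unavoidable: we construct graphs with $O(\log(1/\epsilon))$ vertices on which ManPL takes $\epsilon^{-2}$ iterations up to logarithms. We also obtain $O(\log(1/\epsilon))$ expected iterations for randomly perturbed data, $O(\epsilon^{-2})$ first-order steps in total for an inexact version, and $O(\epsilon^{-1})$ iterations for multiple-kernel SSC.
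\end{abstract}

\section{Introduction}

Spectral clustering divides $n$ samples into $C<n$ groups by means of a similarity graph. Let $S$ be the symmetric nonnegative affinity matrix of the graph, $D$ the diagonal matrix of its row sums, and $L=I-D^{-1/2}SD^{-1/2}$ its normalized Laplacian. The samples are represented by the rows of a matrix $U$ with $C$ orthonormal columns. When the groups are well separated, $UU^\top$ is block diagonal. Sparse spectral clustering (SSC) \cite{Lu16,Lu18} encourages this structure by solving
\begin{equation}\label{ssc}
\min_{U\in\br^{n\times C}}\ F(U)\equiv\ip{L}{UU^\top}+\lambda\|UU^\top\|_1,\quad\text{s.t. } U^\top U=I_C,
\end{equation}
with $\lambda>0$. In single-cell RNA sequencing one often has several normalized Laplacians $L^{(1)},\dots,L^{(T)}$. Multiple-kernel SSC (MKSSC) \cite{Park,Wang} learns their weights together with $U$:
\begin{equation}\label{mkssc}
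\min_{U,w}\ \bar F(U,w)\equiv\sum_{\ell=1}^T w_\ell\ip{L^{(\ell)}}{UU^\top}+\lambda\|UU^\top\|_1+\rho\sum_{\ell=1}^Tw_\ell\log w_\ell ,
\end{equation}
where $U^\top U=I_C$, $w$ lies in the probability simplex, and $\rho>0$.

Wang, Liu, Chen, Ma, Xue and Zhao \cite{Wang} introduced the manifold proximal linear method (ManPL) for \eqref{ssc} and its alternating version (AManPL) for \eqref{mkssc}. Their main theorem says that limit points are stationary and that $O(\epsilon^{-2})$ iterations produce an $\epsilon$-stationary point. In this paper we determine the true worst-case order for ManPL, keeping their algorithm and their stationarity measure.

{\bf Our contributions} are the following.
\begin{enumerate}
\item[(i)] We bound the total length of every ManPL trajectory. This gives convergence of the whole sequence and complexity $O(\epsilon^{-1})$, uniformly in the graph and the starting point. For randomly perturbed data the expected complexity is $O(\log(1/\epsilon))$ (Section~\ref{sec:manpl}).
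\item[(ii)] With inexact subproblem solutions, we reduce the total number of first-order steps for SSC from $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$ (Section~\ref{sec:sub}).
\item[(iii)] We prove the $O(\epsilon^{-1})$ bound for AManPL (Section~\ref{sec:mk}).
\item[(iv)] We show that $\epsilon^{-1}$ is sharp for ManPL. Our constants grow exponentially with the dimension, so the gain over \cite{Wang} occurs at high accuracy. We prove that this is necessary: no bound with a constant polynomial in $n$ has an exponent below $2$ (Section~\ref{sec:lower}).
\end{enumerate}

{\bf Notation.} $\M$ is the Stiefel manifold, $\mathrm T_U\M$ its tangent space, and $\bS^n$ the space of symmetric matrices. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_2$, $\nf{\cdot}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The Lebesgue measure of $A\subset\br$ is $|A|$.

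\section{The Manifold Proximal Linear Method for SSC}\label{sec:manpl}

ManPL combines the proximal linear method \cite{DP} with the manifold proximal gradient method \cite{Chen}. At $U\in\M$ it solves the strongly convex problem
\begin{equation}\label{sub}
\min_{V\in\mathrm T_U\M}\ m_U(V)\equiv 2\ip{LU}{V}+\lambda\|UU^\top+UV^\top+VU^\top\|_1+\frac1{2t}\nf V^2
\end{equation}
and then searches along a retraction, as in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{ManPL \cite{Wang}}\label{alg}
\begin{algorithmic}
\STATE Choose $U^0\in\M$, $\gamma\in(0,1)$ and $t>0$.
\FOR{$k=0,1,\dots$}
\STATE Let $V^k$ solve \eqref{sub} at $U=U^k$.
\STATE Take the largest $\alpha_k\in\{1,\gamma,\gamma^2,\dots\}$ with $F(\Retr_{U^k}(\alpha_kV^k))\le F(U^k)-\frac{\alpha_k}{2t}\nf{V^k}^2$.
\STATE Set $U^{k+1}=\Retr_{U^k}(\alpha_kV^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Following \cite{Wang}, we call $U^k$ \emph{$\epsilon$-stationary} if $\nf{V^k/t}\le\epsilon$. We write $\cN(\epsilon)$ for the number of iterates that are not $\epsilon$-stationary. As in \cite{BAC,Wang}, the retraction satisfies
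\begin{equation}\label{retr}
\nf{\Retr_U(V)-U}\le M_1\nf V,\qquad \nf{\Retr_U(V)-U-V}\le M_2\nf V^2,
\end{equation}
with $M_1\ge1$. Fix a number $\kappa\ge\|L\|_2+n\lambda$. The choice $\kappa=2+n\lambda$ works for every graph. Put
\[
M=M_1^2+2\sqrt C\,M_2,\qquad \chi=1+2t\kappa M .
\]

Since \cite{Wang}, the order $O(\epsilon^{-2})$ has been extended to inexact versions of ManPL by Zheng et al.\ \cite{Zheng} and He et al.\ \cite{He}. For general composite problems in unrestricted dimension, $\epsilon^{-2}$ is a lower bound for deterministic first-order methods \cite{HMT}. The closest result to ours is in \cite{He}, where whole-sequence convergence and local rates of a variable metric variant are derived from the Kurdyka--\L ojasiewicz property. Arguments of that type show that each trajectory has finite length. They give no bound on the length in terms of the problem size, and hence no worst-case complexity.

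Uniform length bounds are known for smooth problems. Kurdyka \cite{Kur} and D'Acunto and Kurdyka \cite{DK} treat gradient flows, the latter for definable families and with explicit constants for polynomials. Josz \cite{Josz} treats the gradient method with small steps on a fixed definable function and deduces an $o(1/k)$ rate. We borrow from \cite{DK,BDLM} the comparison with a \emph{talweg}, a curve that meets each level set at a point of least slope. The following theorem gives a uniform bound for the nonsmooth discrete method, with any step parameter. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every $L\in\bS^n$, $\lambda>0$, $t>0$, $\gamma\in(0,1)$ and $U^0\in\M$, Algorithm~\ref{alg} satisfies
\[
\sum_{k=0}^\infty\nf{V^k}\le n^{cnC}\gamma^{-3/2}\chi^{7/2}.
\]
The sequence $\{U^k\}$ converges to a stationary point of \eqref{ssc}, and for all $\epsilon>0$,
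\[
\cN(\epsilon)\le \frac{n^{cnC}\gamma^{-3/2}\chi^{7/2}}{t\,\epsilon}.
\]
\end{theorem}

Noise in the data improves the dependence on $\epsilon$ further. The next theorem is a smoothed analysis in the sense of \cite{ST}, and a quantitative counterpart of the generic regularity results in \cite{DIL16}. The starting point may depend on the noise.

\begin{theorem}\label{thm:smooth}
Let the entries $L_{ij}$, $i\le j$, be independent with densities at most $1/\eta$, and let $\|L\|_2+n\lambda\le\kappa$ almost surely. There is a random variable $\bar\cN(\epsilon)$ with $\cN(\epsilon)\le\bar\cN(\epsilon)$ for all $U^0\in\M$ and
\[
\mathbb E\,\bar\cN(\epsilon)\le n^{O(n^2)}\,\frac{\chi^2}{\gamma}\Big(1+\frac{\chi}{t\eta}\Big)\log\Big(2+\frac{\chi}{\epsilon}\sqrt{\frac{\kappa C}{\gamma t}}\Big).
\]
\end{theorem}

\section{A First-Order Method for the Subproblem}\label{sec:sub}

When the work inside the subproblems is counted, the best bound we know of for SSC is $O(\epsilon^{-3})$ first-order steps \cite{Xu,He,Zheng}. Si, Deng and Huang \cite{Si} reach $O(\epsilon^{-2})$ for a KKT residual under a compatibility condition between the manifold and the regularizer. The model \eqref{ssc} is not among the cases for which they verify it.

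Consider the following inexact ManPL. At $U^k$, apply $\lceil 6n\lambda/\epsilon\rceil$ steps of Nesterov's excessive gap method for strongly convex problems \cite{Nes} to \eqref{sub}, and call the result $\tilde V^k$. Each step costs $O(n^2C)$ operations. Stop if
\[
m_{U^k}(0)-m_{U^k}(\tilde V^k)\le t\epsilon^2/4,
\]
and otherwise set $U^{k+1}=\Retr_{U^k}(\tilde V^k/\chi)$.

\begin{theorem}\label{thm:inexact}
The inexact method stops at an $\epsilon$-stationary point after at most $n^{O(nC)}\chi^2/(t\epsilon)$ updates. It therefore uses $O(\epsilon^{-2})$ first-order steps, uniformly over all graphs on $n$ vertices and all starting points.
\end{theorem}

\section{The Alternating ManPL Method for Multiple-Kernel SSC}\label{sec:mk}

In AManPL \cite{Wang}, $w^k$ is the minimizer of $\bar F(U^k,\cdot)$, that is,
\[
w^k_\ell\ \propto\ \exp\big(-\ip{L^{(\ell)}}{U^k(U^k)^\top}/\rho\big).
\]
The direction $V^k$ and the point $U^{k+1}$ come from one iteration of Algorithm~\ref{alg} with $L=\sum_\ell w^k_\ell L^{(\ell)}$. Approximate stationarity is again measured by $\nf{V^k/t}$. For this problem we define $\chi$ using $\kappa=2+n\lambda+2n/\rho$.

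\begin{theorem}\label{thm:mk}
There is a constant $K$, depending only on $n$, $C$ and $T$, such that AManPL satisfies $\sum_k\nf{V^k}\le K\gamma^{-3/2}\chi^{7/2}$. The sequence $\{(U^k,w^k)\}$ converges to a stationary point of \eqref{mkssc}, and $\cN(\epsilon)\le K\gamma^{-3/2}\chi^{7/2}/(t\epsilon)$.
\end{theorem}

\section{Worst-Case Instances}\label{sec:lower}

A scaling argument shows that the order $\epsilon^{-1}$ is attained. To show that the constant must be exponential, we build an exponentially long valley into \eqref{ssc}. Chaining folding maps for this purpose is the idea behind Nesterov's Chebyshev--Rosenbrock functions \cite{GO,Jarre}. In SSC only the graph and $\lambda$ are free. We therefore let each column of $U$ compute one fold, and use orthogonality to pass the result to the next column.

\begin{theorem}\label{thm:lower}
Fix $t>0$ and $\gamma\in(0,1)$. Suppose that $\Retr_U(V)$ has the same column space as $U+V$, as is the case for the polar and QR retractions.
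\begin{enumerate}
\item[(i)] For every fixed $n>C\ge1$ and all small $\epsilon$, there are a graph, a weight $\lambda\le1$ and a starting point for which ManPL needs $\Omega(\epsilon^{-1})$ iterations to reach an $\epsilon$-stationary point.
\item[(ii)] There is $c>0$, depending only on $t$, with the following property. Let $m\ge6$, $n=10m+8$, $C=m+1$, $\lambda=1/(2n)$ and $0<\epsilon\le c\,m^{-5}2^{-m}$. Then there are a graph on $n$ vertices and a starting point for which ManPL needs at least $c\,2^m/(m^2\epsilon)$ iterations to reach an $\epsilon$-stationary point.
\end{enumerate}
\end{theorem}

For a given small $\epsilon$, take the largest admissible $m$ in (ii). Then $n=O(\log(1/\epsilon))$, and ManPL needs $\Omega(\epsilon^{-2}/\log^7(1/\epsilon))$ iterations. Thus no bound of the form $\mathrm{poly}(n)\,\epsilon^{-a}$ holds with $a<2$.

\section{Conclusion}

For each problem size, the worst-case iteration complexity of ManPL on SSC is $\Theta(\epsilon^{-1})$. The exponent $2$ of \cite{Wang} is the best one compatible with a constant polynomial in $n$. The exact growth of the constant in front of $\epsilon^{-1}$ remains open. Our upper bound is $n^{O(nC)}$, while our lower bound is $2^{\Omega(n)}$ and uses $C$ proportional to $n$.

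\appendix
\section{Preliminaries}

\subsection{Formulation on the Grassmann Manifold}

Let $\G=\{UU^\top:U\in\M\}$. Its tangent space at $P=UU^\top$ is $\{UV^\top+VU^\top:U^\top V=0\}$, and the projection onto this space is $\Pi_PH=PH(I-P)+(I-P)HP$.

We treat both models through the function $\Phi(X)=\phi(X)+\lambda\|X\|_1$ on $\bS^n$, where
\[
\phi(X)=\ip LX\ \text{ for SSC},\qquad \phi(X)=-\rho\log\sum_\ell e^{-\ip{L^{(\ell)}}X/\rho}\ \text{ for MKSSC}.
\]
Put $L_P=\nabla\phi(P)$ and $\Phi_P(X)=\phi(P)+\ip{L_P}{X-P}+\lambda\|X\|_1$. For SSC, $\Phi_P=\Phi$ and $\Phi(UU^\top)=F(U)$. For MKSSC and $P=U^k(U^k)^\top$, we have $L_P=\sum_\ell w_\ell^kL^{(\ell)}$ and $\Phi_P(UU^\top)=\bar F(U,w^k)$.

Write $\kappa=\kappa_0+\kappa_1$, with $\kappa_1=0$ for SSC and $\kappa_1=2n/\rho$ for MKSSC. Then $\|L_P\|_2+n\lambda\le\kappa_0$, so $\Phi_P$ is $\kappa_0$-Lipschitz in the nuclear norm. Moreover,
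\begin{equation}\label{sandwich}
\Phi_P(X)-\kappa_1\nf{X-P}^2\le\Phi(X)\le\Phi_P(X).
\end{equation}
Indeed, for MKSSC the second derivative of $\phi$ along $H$ is $-1/\rho$ times a variance of the numbers $\ip{L^{(\ell)}}H$, and $\nf{L^{(\ell)}}^2\le4n$. In particular, $\Phi(\G)$ is an interval of length at most $2\kappa C$.

The \emph{slope} at $P\in\G$ is
\[
s(P)=\min\{\nf{\Pi_P(L_P+\lambda Y)}:Y\in\partial\|P\|_1\},
\]
with subdifferentials taken in $\bS^n$. It is lower semicontinuous. The equation $s(UU^\top)=0$ says that $(I-UU^\top)(L_P+\lambda Y)U=0$ for some $Y\in\partial\|P\|_1$, which is the stationarity condition for $U$ in \cite{Wang}.

\begin{lemma}\label{lem:weak}
Let $P,P'\in\G$, $Y\in\bS^n$ and $\|Y\|_\infty\le1$. Then
\begin{align}
\Phi(P')&\ge\phi(P)+\lambda\ip YP+\ip{\Pi_P(L_P+\lambda Y)}{P'-P}-\kappa\nf{P'-P}^2,\label{lin}\\
\Phi(P')&\ge\Phi(P)-s(P)\nf{P'-P}-\kappa\nf{P'-P}^2.\label{weak}
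\end{align}
\end{lemma}

\begin{proof}
Let $X=P'-P$. Since $P$ and $P'$ are projectors, $X-\Pi_PX=-PX^2P+(I-P)X^2(I-P)$. This matrix has nuclear norm $\nf X^2$. Now \eqref{lin} follows from \eqref{sandwich}, $\|P'\|_1\ge\ip Y{P'}$ and $\|L_P+\lambda Y\|_2\le\kappa_0$. Choosing the $Y$ that attains $s(P)$ gives \eqref{weak}.
\end{proof}

Consider \eqref{sub} with $L=L_P$ and $P=UU^\top$. For tangent $V$ and $W=UV^\top+VU^\top$,
\[
m_U(V)-m_U(0)=\Phi_P(P+W)-\Phi(P)+\tfrac1{2t}\nf V^2 .
\]
The component $UU^\top V$ does not affect $W$. Hence the minimizer has $U^\top V=0$ and $\nf W^2=2\nf V^2$, and $W$ minimizes $\Phi_P(P+W)+\nf W^2/(4t)$ over the tangent space of $\G$. The optimality condition is
\begin{equation}\label{opt}
\Pi_P(L_P+\lambda Y)=-W/(2t)\quad\text{for some }Y\in\partial\|P+W\|_1.
\end{equation}
The \emph{model decrease} $G(P)=m_U(0)-\min m_U$ depends only on $P$. By strong convexity,
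\begin{equation}\label{gap}
G(P)\ge\nf V^2/(2t).
\end{equation}

Finally, let $U^\top V=0$, and let $P^+$ be the projector onto the column space of $U+V$. Then
\begin{equation}\label{polar}
\nf{P^+-P}^2\le2\nf V^2,\qquad\|P^+-P-W\|_*\le2\nf V^2 .
\end{equation}
To see this, use the singular value decomposition of $V$ to split the computation into orthogonal planes. A singular value $v$ contributes $2v^2/(1+v^2)$ and $2v^2/\sqrt{1+v^2}$ to the two left-hand sides.

\subsection{Tools from Real Geometry}

We use three known results.
\begin{enumerate}
\item[(T1)] \cite{PR} A family of $N$ polynomials of degree at most $2$ on $\br^k$ realizes at most $(2N)^{O(k)}$ sign vectors in $\{-1,0,1\}^N$.
\item[(T2)] \cite{Ren} Consider a prenex formula over $\br$ with $N$ polynomials of degree at most $d$, where $d\ge2$. Suppose it has $O(1)$ free variables and $O(1)$ quantifier blocks, of sizes $k_1,k_2,\dots$. Then it is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(Nd)^{O(k_1k_2\cdots)}$. With one free variable, the set defined has at most $(Nd)^{O(k_1k_2\cdots)}$ connected components.
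\item[(T3)] \cite{Wil,vdD} The real field with the exponential function is o-minimal. Hence definable functions of one variable are $C^1$ off a finite set, and the members of a definable family of subsets of $\br$ have a uniformly bounded number of components.
\end{enumerate}

\section{Proofs}

\subsection{Convergence Analysis of ManPL and AManPL}

Put $\Lambda=\kappa+1/(4t)$, so that $2t\Lambda\le\chi$. We first show that the line search secures a fixed fraction of the model decrease.

\begin{lemma}\label{lem:descent}
For ManPL and AManPL, the projectors $P^k=U^k(U^k)^\top$ satisfy
\begin{equation}\label{descent}
\Phi(P^k)-\Phi(P^{k+1})\ge\mu\,G(P^k)
\end{equation}
with $\mu=\gamma/\chi^2$.
\end{lemma}

\begin{proof}
Let $V$ be tangent at $U$ and $\alpha\in[0,1]$. Write $U_\alpha=\Retr_U(\alpha V)=U+\alpha V+E$ and $P_\alpha=U_\alpha U_\alpha^\top$. The matrix
\[
P_\alpha-P-\alpha W=UE^\top+EU^\top+(U_\alpha-U)(U_\alpha-U)^\top
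\]
has nuclear norm at most $M\alpha^2\nf V^2$ by \eqref{retr}. Convexity of $\Phi_P$ gives
\begin{equation}\label{step}
\Phi(P)-\Phi_P(P_\alpha)\ge\alpha\big(m_U(0)-m_U(V)\big)+\Big(\frac\alpha{2t}-\kappa M\alpha^2\Big)\nf V^2 .
\end{equation}
By \eqref{gap}, the line search test holds whenever $\alpha\le1/\chi$. Thus $\alpha_k\ge\gamma/\chi$. Let $\Delta=\Phi(P^k)-\Phi_{P^k}(P^{k+1})$. The test says that $\alpha_k\nf{V^k}^2\le2t\Delta$, so \eqref{step} yields
\[
\alpha_kG(P^k)\le\Delta+\kappa M\alpha_k^2\nf{V^k}^2\le\chi\Delta .
\]
Finally, $\Delta\le\Phi(P^k)-\Phi(P^{k+1})$ by \eqref{sandwich}.
\end{proof}

A short step does not imply a small slope at $P$, but it does imply one at a nearby point. This principle is taken from \cite{DIL21,DP}. We also need to control the value of $\Phi$ at that point.

\begin{lemma}\label{lem:near}
Let $P=UU^\top$ and let $V$ solve \eqref{sub}. There is $\hat P\in\G$ such that, with $r=\nf{\hat P-P}$,
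\[
\Phi(P)-2G(P)\le\Phi(\hat P)\le\Phi(P),\qquad s(\hat P)\le4\Lambda r,\qquad r^2\le\min\{G(P)/\Lambda,\ 6\nf V^2\}.
\]
\end{lemma}

\begin{proof}
For the $Y$ in \eqref{opt} we have $\phi(P)+\lambda\ip YP=\Phi_P(P+W)+\nf W^2/(2t)$. Insert this in \eqref{lin} and use $2\ip W{P'-P}\le\nf W^2+\nf{P'-P}^2$. We obtain
\begin{equation}\label{minor}
\Phi(P')\ge\Phi(P)-G(P)-\Lambda\nf{P'-P}^2\qquad\text{for all }P'\in\G .
\end{equation}
Let $\hat P$ minimize $\Phi(\cdot)+2\Lambda\nf{\cdot-P}^2$ over $\G$. Its optimality condition gives $s(\hat P)\le4\Lambda r$. Comparison with $P$ gives $\Phi(\hat P)+2\Lambda r^2\le\Phi(P)$. Together with \eqref{minor}, this proves $\Lambda r^2\le G(P)$ and the bounds on $\Phi(\hat P)$. Comparison with $P^+$ and \eqref{polar} give
\[
\Phi(\hat P)+2\Lambda r^2\le\Phi_P(P+W)+2\kappa\nf V^2+4\Lambda\nf V^2\le\Phi(P)-G(P)+6\Lambda\nf V^2 .
\]
Applying \eqref{minor} once more yields $r^2\le6\nf V^2$.
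\end{proof}

For $a\in\Phi(\G)$ and $r\ge0$, define
\[
\psi(a)=\min\{s(P):P\in\G,\ \Phi(P)=a\},\qquad\cS(r)=\{a:\psi(a)\le r\}.
\]
Let $K_a$ be the compact set on which $\psi(a)$ is attained. For $R\in\bS^n$, let $K_a(R)$ be the set of minimizers of $\ip R\cdot$ on $K_a$, and put $x_{ij}(a)=\min\{P_{ij}:P\in K_a(R)\}$.

\begin{lemma}\label{lem:comp}
There is a number $B$ such that, for all data and all $R,r,b,i,j$, the sets $\cS(r)$ and $\{a:x_{ij}(a)=b\}$ have at most $B$ components. For MKSSC, $B$ depends only on $n,C,T$. For SSC, $B=n^{O(nC)}$.
\end{lemma}

\begin{proof}
For MKSSC, regard the data and $R,r,b$ as parameters and apply (T3).

For SSC, we first reduce the $O(n^2)$ entries of the multiplier $Y$ to $2nC$ unknowns. Fix $H\in\bS^n$ such that, for all $U,X\in\br^{n\times C}$, the matrix $H-XU^\top-UX^\top$ has at most $2nC$ zeros on or above the diagonal. Almost every $H$ qualifies, because a polynomial image of $\br^{2nC}$ in a space of larger dimension is a null set.

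Given $P=UU^\top$ and $Y\in\partial\|P\|_1$, let $Y'$ solve the linear program
\[
\max\{\ip H{Y'}:\ Y'\in\partial\|P\|_1,\ Y'U=YU\}.
\]
Then $\Pi_PY'=\Pi_PY$. By duality there is an $X$ such that $Y'$ maximizes $\ip{H-XU^\top-UX^\top}{\cdot}$ over the box $\partial\|P\|_1$. So the signs of the entries of $UU^\top$ and $H-XU^\top-UX^\top$ fix all but at most $2nC$ upper triangular entries of $Y'$ at $\pm1$. By (T1), only $n^{O(nC)}$ patterns of fixed entries occur.

Now consider
\[
Z=\{(\Phi(P),r,\ip RP,P_{ij}):P\in\G,\ r\ge s(P)\}\subset\br^4 .
\]
It is a union of one set per pattern. Each is described by an existential formula in $U$ and the free entries of $Y'$, at most $3nC$ variables. The formula requires $U\in\M$, $Y'\in\partial\|P\|_1$ and $r\ge\nf{\Pi_P(L+\lambda Y')}$, and it expresses $\Phi(P)$ as $\ip{L+\lambda Y'}P$. This takes $O(n^2)$ polynomials of bounded degree. By (T2), $Z$ has a quantifier-free description with $n^{O(nC)}$ polynomials of degree $n^{O(nC)}$.

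The numbers $\psi(a)$ and $x_{ij}(a)$ are the first and last coordinates of the lexicographically least point in the fiber of $Z$ over $a$. The two sets in the lemma are therefore defined from $Z$ with $O(1)$ quantified variables. A second application of (T2) proves the bound.
\end{proof}

\begin{lemma}\label{lem:talweg}
We have $\displaystyle\int_{\Phi(\G)}\frac{da}{\psi(a)}\le2n^2B$ and $\displaystyle|\cS(r)|\le rB\sum_{i,j}\big|\{P_{ij}:P\in\G,\ s(P)\le r\}\big|$.
\end{lemma}

\begin{proof}
For each $a$, the concave function $R\mapsto\min_{P\in K_a}\ip RP$ is differentiable almost everywhere, and at such $R$ the set $K_a(R)$ is a singleton. By Fubini's theorem we can fix $R$ so that $K_a(R)$ is a singleton for all $a$ in a set $A$ of full measure. Then $x(a)=(x_{ij}(a))\in K_a$ for $a\in A$.

By (T3), $x$ is $C^1$ off a finite set. Apply \eqref{weak} to $x(a)$ and $x(a')$, and let $a'\uparrow a$ within $A$. This gives
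\[
1\le\psi(a)\nf{x'(a)}\le\psi(a)\sum_{i,j}|x_{ij}'(a)|\quad\text{for almost every }a.
\]
A point with $x_{ij}'\ne0$ is isolated in its level set, so each level set contains at most $B$ such points. The area formula gives $\int_{A'}|x_{ij}'|\le B|x_{ij}(A')|$ for measurable $A'\subset A$. Take $A'=A$ and use $|x_{ij}|\le1$ for the first claim. Take $A'=A\cap\cS(r)$ for the second.
\end{proof}

We can now bound the length of any sequence with sufficient decrease.

\begin{lemma}\label{lem:length}
If a finite or infinite sequence in $\G$ satisfies \eqref{descent} with $\mu\in(0,1]$, then, summing over its steps,
\[
\sum_k\sqrt{G(P^k)}\le96\,n^2B\sqrt\Lambda\,\mu^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let $J_k=(\Phi(P^{k+1}),\Phi(P^k)]$ and $r_k=\sqrt{|J_k|/\mu}$. Then $\sqrt{G(P^k)}\le r_k\le u_0:=\sqrt{2\kappa C/\mu}$. Put $u_i=2^{-i}u_0$, and let $n_i$ be the number of $k$ with $u_i/2<r_k\le u_i$.

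For such $k$, Lemma~\ref{lem:near} provides a point of $\cS(4\sqrt\Lambda u_i)$ in $[\Phi(P^k)-2u_i^2,\Phi(P^k)]$. This interval contains $J_k$. Hence $J_k$ lies in the $2u_i^2$-neighborhood of $\cS(4\sqrt\Lambda u_i)$. The $J_k$ are disjoint, and those counted by $n_i$ are longer than $\mu u_i^2/4$. By Lemma~\ref{lem:comp},
\begin{equation}\label{count}
n_i\le\frac4\mu\Big(\frac{|\cS(4\sqrt\Lambda u_i)|}{u_i^2}+4B\Big).
\end{equation}
Summing a geometric series and using Lemma~\ref{lem:talweg},
\[
\sum_i\frac{|\cS(4\sqrt\Lambda u_i)|}{u_i}=\int\sum_{i:\,4\sqrt\Lambda u_i\ge\psi(a)}\frac1{u_i}\,da\le\int\frac{8\sqrt\Lambda}{\psi(a)}\,da\le16n^2B\sqrt\Lambda .
\]
Therefore $\sum_kr_k\le\sum_in_iu_i\le\frac4\mu(16n^2B\sqrt\Lambda+8Bu_0)$. The claim follows from $u_0\le n^2\sqrt{\Lambda/\mu}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:mk}]
By \eqref{gap} and Lemmas~\ref{lem:descent} and~\ref{lem:length},
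\[
t\epsilon\,\cN(\epsilon)\le\sum_k\nf{V^k}\le96n^2B\sqrt{2t\Lambda}\,\mu^{-3/2}\le96n^2B\gamma^{-3/2}\chi^{7/2}.
\]
By \eqref{retr}, $U^k$ converges to some $U^*$. The points $\hat P^k$ of Lemma~\ref{lem:near} converge to $U^*(U^*)^\top$, and $s(\hat P^k)\to0$. So the slope vanishes at the limit. For AManPL, $w^k$ is a continuous function of $U^k$ and converges to the minimizer of $\bar F(U^*,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
We use the following result of \cite{Nes}. Suppose the objective is a $\sigma$-strongly convex function plus $\max_{Y\in\mathcal Y}\ip{\mathcal AV+b}Y$, where $\mathcal Y$ is compact, convex and contains $0$. Then $j$ steps of the excessive gap method leave an objective error of at most
\[
\frac{4\|\mathcal A\|^2}{\sigma(j+1)(j+2)}\max_{Y\in\mathcal Y}\tfrac12\nf Y^2 .
\]
In \eqref{sub}, $\sigma=1/t$, $\|\mathcal A\|\le2\lambda$ and $\nf Y\le n$. So the error of $\tilde V^k$ is at most $t\epsilon^2/4$.

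At termination $G(P^k)\le t\epsilon^2/2$, and $U^k$ is $\epsilon$-stationary by \eqref{gap}. Before termination, $G(P^k)>t\epsilon^2/4$ and $m_{U^k}(0)-m_{U^k}(\tilde V^k)\ge G(P^k)/2$. Then \eqref{step} with $\alpha=1/\chi$ gives \eqref{descent} with $\mu=1/(2\chi)$. Lemma~\ref{lem:length} bounds the number of updates by $192n^2B\sqrt{\Lambda/t}\,(2\chi)^{3/2}/\epsilon$, and $\sqrt{\Lambda/t}\le\sqrt\chi/t$.
\end{proof}

\subsection{Smoothed Analysis of ManPL}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $s_L$ for the slope with data $L$, let $d=n(n+1)/2$, and fix $r>0$. We claim that
\begin{equation}\label{ES}
\mathbb E|\cS(r)|\le n^{O(n^2)}r^2/\eta .
\end{equation}
Let $\mathcal Z=\{(L',P):\nf{L'}\le\sqrt n\kappa+r,\ s_{L'}(P)=0\}$ and $\kappa'=\sqrt n\kappa+r+n\lambda$. For two elements $(L_1,P_1)$ and $(L_2,P_2)$ of $\mathcal Z$, adding two instances of \eqref{weak} gives
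\[
\ip{L_1-L_2}{P_1-P_2}\le2\kappa'\nf{P_1-P_2}^2 .
\]
So $(L',P)\mapsto L'-3\kappa'P$ is injective on the semialgebraic set $\mathcal Z$, and $\dim\mathcal Z\le d$. Fix $i,j$. For all but finitely many $b$, the set
\[
A_0=\{L':(L',P)\in\mathcal Z\text{ for some }P\text{ with }P_{ij}=b\}
\]
then has dimension less than $d$, and hence probability zero.

Identify $\bS^n$ with $\br^d$ and put $A_l=A_{l-1}+[-r,r]e_l$ for $l=1,\dots,d$. By (T2), every line meets $A_{l-1}$ in at most $B'=n^{O(n^2)}$ intervals. Conditioning on all coordinates but the $l$-th gives $\Pr(L\in A_l\setminus A_{l-1})\le2rB'/\eta$. Hence $\Pr(L\in A_d)\le2drB'/\eta$.

Suppose $s_L(P)\le r$ and $P_{ij}=b$, and let $Y$ attain $s_L(P)$. Then $L-\Pi_P(L+\lambda Y)\in A_0$, so $L\in A_d$. Integrating over $b\in[-1,1]$ and using the second bound of Lemma~\ref{lem:talweg} proves \eqref{ES}.

In the proof of Lemma~\ref{lem:length}, an iterate that is not $\epsilon$-stationary has $r_k>\epsilon\sqrt{t/2}$. Define $\bar\cN(\epsilon)$ as the sum of the right-hand side of \eqref{count} over all $i$ with $u_i>\epsilon\sqrt{t/2}$, where $\mu=\gamma/\chi^2$. It does not depend on $U^0$. There are $O(\log(2+u_0/(\epsilon\sqrt t)))$ terms, and by \eqref{ES} each has expectation at most $n^{O(n^2)}(1+\Lambda/\eta)/\mu$.
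\end{proof}

\subsection{Analysis of the Worst-Case Instances}

For the retractions in Theorem~\ref{thm:lower}, $P^{k+1}$ is determined by $P^k$. By \eqref{polar} and the line search test,
\begin{equation}\label{speed}
\nf{P^{k+1}-P^k}^2\le2\alpha_k^2\nf{V^k}^2\le4t\big(\Phi(P^k)-\Phi(P^{k+1})\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take a normalized Laplacian $L\ne0$, a point $P^0$ with $\Pi_{P^0}L\neq0$, and $\lambda\le1$ so small that $s(P^0)>0$. For $\tau\in(0,1]$, $\tau L$ is the normalized Laplacian of $(1-\tau)D+\tau S$. For the data $(\tau L,\tau\lambda)$, lower semicontinuity gives $s\ge c\tau$ on a ball around $P^0$, with $c>0$ and the ball independent of $\tau$. Let $\tau=K\epsilon$ with $K$ large. By Lemma~\ref{lem:near}, for small $\epsilon$ no point in the ball of half the radius is $\epsilon$-stationary. By \eqref{opt} and \eqref{speed}, every step has length $O(\epsilon)$.
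\end{proof}

For part (ii), we first remove the requirement that $L$ be a Laplacian.

\begin{lemma}\label{lem:cover}
Let $L'\in\bS^d$ satisfy $\|L'\|_\infty\le1/d$, and let $n=2d$ and $E=2^{-1/2}[I_d,\,-I_d]^\top$. There is a normalized Laplacian $L\in\bS^n$ such that $P\mapsto EPE^\top$ maps ManPL trajectories for $(L',2\lambda)$ to ManPL trajectories for $(L,\lambda)$, preserving $\nf{V^k}$.
\end{lemma}

\begin{proof}
The matrix $S=\frac1n\mathbf 1\mathbf 1^\top-EL'E^\top$ is symmetric and nonnegative with row sums $1$. Its normalized Laplacian is $L=I-S$. For $X\in\bS^d$,
\[
\ip L{EXE^\top}+\lambda\|EXE^\top\|_1=\operatorname{Tr}X+\ip{L'}X+2\lambda\|X\|_1 .
\]
The trace equals $C$ for every matrix occurring in the subproblem or the line search.

Let $J$ be the permutation that exchanges the two halves of the coordinates. Then $JLJ=L$ and $JE=-E$. At $U=EU'$, problem \eqref{sub} is invariant under $V\mapsto-JV$. Its unique solution therefore has the form $EV'$. By the displayed identity, $V'$ solves the subproblem for $(L',2\lambda)$ at $U'$, and the two line searches agree.
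\end{proof}

From now on we work in dimension $d=5m+4$, with $C=m+1$ and weight $\lambda'=1/(2d)$. The letter $c$ and the constants in $O(\cdot)$ are positive and depend at most on $t$. Put
\[
\nu=\frac1{4m},\qquad\beta=2-2\nu,\qquad\Gamma(x)=1+\nu+\beta|x-2|,\qquad\delta=\frac{c_1}{m^2},\qquad0<\tau\le\frac\delta m ,
\]
where $c_1>0$ is sufficiently small compared with those constants. The folding map $\Gamma$ sends $[1,3]$ into $[1+\nu,3-\nu]$, and $\beta^j\ge\frac34 2^j$ for $j\le m$.

\paragraph{A family of projectors.} Label the $d$ coordinates so that they form the overlapping blocks
\[
I_0=(\mathsf h_0,\mathsf g,\mathsf a_0,\mathsf b_0),\qquad I_j=(\mathsf a_{j-1},\mathsf b_{j-1},\mathsf h_j,\mathsf p_j,\mathsf q_j,\mathsf a_j,\mathsf b_j)\quad(1\le j\le m).
\]
For parameters $\theta=\big(g,(\xi_j,\omega_j)_{j=0}^m,(\sigma_j,p_j,q_j)_{j=1}^m\big)$ with $p_j,q_j\ge0$, let $y^j$ be supported on $I_j$ with entries
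\[
y^0=(1,\ g,\ \omega_0,\ \omega_0\xi_0),\qquad y^j=(\sigma_j\xi_{j-1},\ -\sigma_j,\ 1,\ p_j,\ q_j,\ \omega_j,\ \omega_j\xi_j).
\]
These vectors are mutually orthogonal. With $N_j=\|y^j\|^2$, put $P(\theta)=\sum_jy^j(y^j)^\top/N_j\in\G$. Call $\theta$ \emph{nominal} if, for all $j$,
\[
\xi_j\in[1,3],\quad g=\xi_0,\quad\omega_j=3,\quad\sigma_j=1,\quad p_j=(\xi_{j-1}-2)_+,\quad q_j=(2-\xi_{j-1})_+ .
\]
For nominal $\theta$ we have $20\le N_j\le102$.

\paragraph{The instance.} Define a symmetric sign matrix $\Sigma$ as follows. Set $\Sigma_{uv}=0$ if no block contains both $u$ and $v$. Set $\Sigma_{uv}=-1$ if one of them is $\mathsf b_{j-1}$ and the other lies in $I_j\setminus I_{j-1}$. Set $\Sigma_{uv}=1$ otherwise. Let
\[
\pen(P)=\|P\|_1-\ip\Sigma P\ge0 .
\]
There is an absolute $c_2>0$ such that
\begin{equation}\label{penzero}
\pen(P(\theta))=0\quad\text{whenever }\|\theta-\theta'\|_\infty<c_2\text{ for some nominal }\theta'.
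\end{equation}
Only the entries $(\mathsf a_j,\mathsf b_j)$ with $j<m$ need checking. They equal $\xi_j(\omega_j^2/N_j-\sigma_{j+1}^2/N_{j+1})$, which is at least $9/102-1/20>0$ at nominal parameters.

Let $Q\in\bS^d$ vanish outside the blocks $I_j\times I_j$, and let it represent on these blocks the forms
\begin{align*}
Q_0(y)&=(y_3-3y_1)^2+(y_4-3y_2)^2,\\
Q_j(y)&=(y_2+y_3)^2+(y_1-2y_3-y_4+y_5)^2+(y_6-3y_3)^2\\
&\qquad+\big(y_7-3(1+\nu)y_3-3\beta(y_4+y_5)\big)^2+y_4y_5\qquad(j\ge1).
\end{align*}
This is consistent, since adjacent forms both restrict to the identity matrix on their two common coordinates. Put
\[
\tilde Q=Q-\delta e_{\mathsf h_0}e_{\mathsf h_0}^\top,\qquad L'=-\lambda'\Sigma+\tau\tilde Q .
\]
Then $\nf{\tilde Q}=O(\sqrt m)$ and $\|L'\|_\infty\le1/d$, so we may take $\kappa=3/2$. The objective is
\[
\Phi(P)=\lambda'\pen(P)+\tau\ip{\tilde Q}P,\qquad\text{and}\qquad\ip{\tilde Q}{P(\theta)}=\Psi(\theta):=\sum_{j=0}^mR_j-\frac\delta{N_0},
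\]
where $R_j=Q_j(y^j)/N_j\ge0$. The starting point is $P^0=P(\theta^0)$, with $\theta^0$ nominal and $\xi_j=\Gamma^j(2)$. There all $R_j$ vanish and $N_0=50$, so $\Phi(P^0)=-\tau\delta/50$.

\paragraph{Reading off the parameters.} Let $\cO$ be the set of $P\in\G$ with $\|P-P(\theta')\|_\infty\le c_0$ for some nominal $\theta'$, where $c_0>0$ is a small absolute constant. For $P\in\cO$, put $z^j=Pe_{\mathsf h_j}/P_{\mathsf h_j\mathsf h_j}$ and define $\theta=\Theta(P)$ by
\[
g=z^0_{\mathsf g},\quad\omega_j=z^j_{\mathsf a_j},\quad\xi_j=z^j_{\mathsf b_j}/z^j_{\mathsf a_j},\quad\sigma_j=-z^j_{\mathsf b_{j-1}},\quad p_j=(z^j_{\mathsf p_j})_+,\quad q_j=(z^j_{\mathsf q_j})_+ .
\]
All denominators are bounded away from zero. Hence $\|z^j\|_\infty=O(1)$, and $\Theta$ is $O(1)$-Lipschitz on $\cO$ for the norms $\|\cdot\|_\infty$. Also $\Theta(P(\theta'))=\theta'$ for nominal $\theta'$. We fix $c_0$ so that $\Theta(P)$ is always within $c_2/2$ of a nominal parameter.

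\begin{lemma}\label{lem:eb}
If $P\in\cO$ and $\theta=\Theta(P)$, then $\nf{P-P(\theta)}=O(\sqrt m)\,\pen(P)$.
\end{lemma}

\begin{proof}
Write $e=\pen(P)$. The row $\mathsf h_j$ of $\Sigma$ shows that $\sum_{u\notin I_j}|z^j_u|=O(e)$, and that the negative parts of $z^j_{\mathsf p_j}$ and $z^j_{\mathsf q_j}$ are $O(e)$. Since $P^2=P$, we also have $\ip{z^{j-1}}{z^j}=O(|P_{\mathsf h_{j-1}\mathsf h_j}|)=O(e)$. Coordinates outside $I_{j-1}\cap I_j$ contribute $O(e)$ to this inner product. The other two contribute $\omega_{j-1}(z^j_{\mathsf a_{j-1}}-\sigma_j\xi_{j-1})$, which is therefore $O(e)$ as well. The remaining entries of $y^j$ and $z^j$ agree, so $\|y^j-z^j\|=O(e)$. As $Pz^j=z^j$,
\[
\nf{P-P(\theta)}^2=2\sum_j\|(I-P)y^j\|^2/N_j=O(m)e^2.\qedhere
\]
\end{proof}

The next lemma says that the sublevel set follows the orbits of $\Gamma$ and contains no point of very small slope.

\begin{lemma}\label{lem:valley}
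Let $P\in\cO$, $\Phi(P)\le\Phi(P^0)$ and $\theta=\Theta(P)$. Then:
\begin{enumerate}
\item[(a)] $\Phi(P)\ge-\tau\delta$, and $|\xi_j-\Gamma(\xi_{j-1})|=O(\sqrt\delta)$ for $1\le j\le m$;
\item[(b)] if $\xi_0\in[1,3]$, then every $P'\in\G$ with $\nf{P'-P}\le c_0/2$ lies in $\cO$;
\item[(c)] $s(P)\ge c\,\tau\delta2^{-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:eb} and $\tau m\le\delta$ give
\begin{equation}\label{sharp}
\Phi(P)\ge\tau\Psi(\theta)+\big(\lambda'-O(\tau m)\big)\pen(P)\ge\tau\Psi(\theta)+\tfrac12\lambda'\pen(P).
\end{equation}
In particular $\Phi(P)\ge-\tau\delta$. Since $\Phi(P)\le-\tau\delta/50$, we also get $\pen(P)=O(\delta^2)$ and
\begin{equation}\label{small}
R_j\le\delta,\qquad R_0-\delta/N_0\le-\delta/50,\qquad\nf{P-P(\theta)}=O(\delta).
\end{equation}
For $j\ge1$ write $N_jR_j=e_1^2+e_2^2+e_3^2+e_4^2+p_jq_j$, where
\[
e_1=\sigma_j-1,\quad e_2=\sigma_j\xi_{j-1}-2-p_j+q_j,\quad e_3=\omega_j-3,\quad e_4=\omega_j\xi_j-3\big(1+\nu+\beta(p_j+q_j)\big).
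\]
These four numbers and $\min\{p_j,q_j\}$ are $O(\sqrt\delta)$. Hence $p_j+q_j=|\xi_{j-1}-2|+O(\sqrt\delta)$, which proves (a).

The error in (a) is at most $\nu$ for small $c_1$. So $\xi_0\in[1,3]$ implies $\xi_j\in[1,3]$ for all $j$. Using also $R_0\le\delta$, we see that $\theta$ is within $O(\sqrt\delta)$ of the nominal $\theta'$ with the same $\xi$. Thus $\|P-P(\theta')\|_\infty=O(\sqrt\delta)\le c_0/2$, which proves (b).

For (c), suppose first that $\pen(P)>0$. Then $P\neq P(\theta)$ by \eqref{penzero}. By \eqref{sharp} and Lemma~\ref{lem:eb}, $\Phi(P)-\Phi(P(\theta))\ge cm^{-3/2}\nf{P-P(\theta)}$. Now \eqref{weak} and \eqref{small} give $s(P)\ge cm^{-3/2}-O(\delta)\ge\delta$.

Suppose next that $\pen(P)=0$, so that $P=P(\theta)$. Put $r=s(P)/\tau$. Each parameter enters at most two of the vectors $y^j$, so the partial derivatives of $P(\theta)$ have Frobenius norm $O(1)$. By \eqref{weak} and \eqref{penzero}, every partial derivative of $\Psi$ at $\theta$ is $O(r)$ in absolute value, with one exception. For a variable $p_j$ or $q_j$ equal to zero, we only get the lower bound $-O(r)$.

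Fix $j\ge1$. For each parameter, $N_j\,\partial R_j=\partial(N_jR_j)+O(R_j)$. The variables $\sigma_j,\omega_j,p_j,q_j$ occur only in $R_j$. So, for some $u=O(r+R_j)$,
\begin{gather*}
|2e_1+2\xi_{j-1}e_2|\le u,\qquad|2e_3+2\xi_je_4|\le u,\\
A_p:=-2e_2-6\beta e_4+q_j\ge-u,\qquad A_q:=2e_2-6\beta e_4+p_j\ge-u .
\end{gather*}
Moreover, $A_p\le u$ if $p_j>0$, and $A_q\le u$ if $q_j>0$. In every case
\begin{equation}\label{e2}
2|e_2|\le12|e_4|+u .
\end{equation}
Indeed, use the two upper bounds if both variables are positive, and the two lower bounds if both vanish. If exactly one is positive, use the two-sided bound for that variable.

If $p_jq_j>0$, adding the upper bounds also gives $p_j+q_j\le24|e_4|+2u$. So $e_1$, $e_2$, $e_3$ and $\sqrt{p_jq_j}$ are all $O(|e_4|+u)$, and $\sqrt{R_j}=O(|e_4|+r+R_j)$. Multiplying by $\sqrt{R_j}\le\sqrt\delta$ and absorbing the last term gives $R_j=O(\sqrt\delta)(|e_4|+r)$. With \eqref{e2}, we obtain
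\begin{align*}
N_j|\partial R_j/\partial\xi_{j-1}|&\le2\sigma_j|e_2|+O(R_j)\le(12+O(\sqrt\delta))|e_4|+O(r),\\
N_j|\partial R_j/\partial\xi_j|&\ge2\omega_j|e_4|-O(R_j)\ge(6-O(\sqrt\delta))|e_4|-O(r).
\end{align*}
Let $\pi_j=|\partial R_j/\partial\xi_{j-1}|$ and $\pi_{m+1}=0$. The bound on $\partial\Psi/\partial\xi_j$ gives $|\partial R_j/\partial\xi_j|\le\pi_{j+1}+O(r)$. For small $c_1$ it follows that
\[
\pi_j\le(2+1/m)\,\pi_{j+1}+O(r),\qquad\text{and hence}\qquad\pi_1=O(2^mr).
\]

Finally, differentiate in the direction $\dot\xi_0=1$, $\dot g=\omega_0/3$. This leaves $Q_0(y^0)$ unchanged, and $\dot N_0/N_0\ge c$. By \eqref{small}, the derivative of $R_0-\delta/N_0$ is $-(R_0-\delta/N_0)\dot N_0/N_0\ge c\delta$. The only other term of $\Psi$ that changes is $R_1$. Thus $c\delta\le\pi_1+O(r)=O(2^mr)$, which proves (c).
\end{proof}

It remains to show that every path through the valley is long.

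\begin{lemma}\label{lem:long}
Let $\zeta=1/(48m)$. Consider a polygonal path in $\br^{m+1}$ along which $|\xi_j-\Gamma(\xi_{j-1})|\le\zeta/2$ for $1\le j\le m$. Suppose it starts with $\xi_0=2$ and ends with $|\xi_0-2|\ge1/2$. Then its length in the norm $\|\cdot\|_\infty$ is at least $\zeta2^m/16$.
\end{lemma}

\begin{proof}
The coordinate $\xi_0$ sweeps $[3/2,2]$ or $[2,5/2]$. Let $J$ be the middle half of that interval. Call $x\in J$ \emph{good} if its orbit $x_j=\Gamma^j(x)$ satisfies $|x_j-2|\ge2\zeta$ for $0\le j<m$. Taking preimages under $\Gamma$ multiplies measure by at most $2/\beta$. So the points of $J$ that are not good have measure at most $m\cdot\frac43\cdot4\zeta<1/8$, and the good points have measure at least $1/8$. Since $|(\Gamma^m)'|=\beta^m$ almost everywhere, some value in $[1,3]$ has at least $\beta^m/16\ge1+2^m/32$ good preimages under $\Gamma^m$.

The path passes within $\zeta$ of $(x_0,\dots,x_m)$ for each good $x$. To see this, suppose that on some subarc $\xi_j$ stays in $[x_j-\zeta,x_j+\zeta]$ and runs from one endpoint to the other. Such a subarc exists for $j=0$. For $j<m$, the map $\Gamma$ is affine on this interval with slope $\pm\beta$. At the two ends of the subarc, $\xi_{j+1}$ therefore lies on opposite sides of $x_{j+1}$, at distance at least $\beta\zeta-\zeta/2\ge\zeta$. Hence a smaller subarc has the same property for $j+1$, and induction proves the assertion.

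Two distinct good orbits with the same final value are symmetric about $2$ at the last index where they differ. So they are at least $4\zeta$ apart. The path thus visits at least $1+2^m/32$ points that are pairwise $2\zeta$ apart.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
By Lemma~\ref{lem:cover}, it suffices to study ManPL for $(L',\lambda')$ started at $P^0$. Choose $\tau=K2^m\epsilon/\delta$ with a large constant $K$. The condition $\tau\le\delta/m$ holds when $\epsilon\le(c_1^2/K)m^{-5}2^{-m}$.

On all of $\G$ we have $\Phi\ge-\tau\nf{\tilde Q}\sqrt C\ge-O(\delta)$. By \eqref{speed}, every step has length $O(\sqrt\delta)$, which is at most $c_0/2$ for small $c_1$. By Lemma~\ref{lem:valley}(b) and induction, the iterates stay in $\cO$ up to and including the first index $k^*$ at which $\Theta(P^k)$ has $|\xi_0-2|\ge1/2$. Set $k^*=\infty$ if there is no such index.

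No iterate with $k<k^*$ is $\epsilon$-stationary. Otherwise Lemma~\ref{lem:near} would give a point $\hat P$ with $\nf{\hat P-P^k}\le\sqrt6\,t\epsilon\le c_0/2$, $\Phi(\hat P)\le\Phi(P^0)$ and $s(\hat P)\le4\sqrt6\,\Lambda t\epsilon$. This point lies in $\cO$, so Lemma~\ref{lem:valley}(c) gives $s(\hat P)\ge cK\epsilon$. For large $K$ this is a contradiction.

If $k^*=\infty$ we are done. Otherwise, join the $\xi$-components of $\Theta(P^0),\dots,\Theta(P^{k^*})$ by segments. By Lemma~\ref{lem:valley}(a) and the bound on the steps, $|\xi_j-\Gamma(\xi_{j-1})|=O(\sqrt\delta)\le\zeta/2$ along this path. Lemma~\ref{lem:long}, the Lipschitz continuity of $\Theta$, and \eqref{speed} now give
\[
\frac{c\,2^m}m\le\sum_{k<k^*}\nf{P^{k+1}-P^k}\le\sqrt{4tk^*\big(\Phi(P^0)-\Phi(P^{k^*})\big)}\le\sqrt{4tk^*\tau\delta}.
\]
Since $\tau\delta=K2^m\epsilon$, we conclude that $k^*\ge\dfrac{c^2}{4tK}\cdot\dfrac{2^m}{m^2\epsilon}$.
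\end{proof}

\end{document}
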